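\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{The Minimax Convergence Rate of Semi-Decentralized Federated Edge Learning on Unbalanced Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-decentralized federated edge learning (SD-FEEL), edge servers average the models of their clients and exchange the results with neighboring servers. The known non-convex guarantee after $K$ iterations has the leading term $\sigma(L\Delta\sum_i m_i^2/K)^{1/2}$, where $m_1\ge m_2\ge\cdots$ are the clients' shares of the data. In this paper, we determine the optimal leading term up to a universal constant: $\sum_i m_i^2$ is replaced by $(\sum_i i^{1/3}m_i^2)^{3/2}$, which can be polynomially smaller. SD-FEEL attains this rate, with unchanged communication, if each client applies a second-order filter to its gradients. A multi-scale lower bound shows that no randomized algorithm does better, for any data shares and any positive degree of non-IIDness. Both results allow unequal noise levels. We also give a relay variant that needs no bound on the non-IIDness and depends on the network through a data-weighted mean distance. Its two noise terms are optimal up to constants, and its network term is optimal up to a logarithm on every graph in which no cluster holds most of the data.
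\end{abstract}

\section{Introduction}
Mobile devices and sensors hold much of the data on which machine learning models could be trained. Federated learning \cite{mcmahan} lets them train a common model while the data stay in place. A Cloud server is slow to reach and a single edge server covers few devices, so several edge servers are often used together, either under the Cloud \cite{liu} or as peers \cite{castiglia}.

Sun \emph{et al.} \cite{sun} studied the peer architecture on non-IID data under the name semi-decentralized federated edge learning (SD-FEEL). For a small enough learning rate $\eta$, their Theorem 1 bounds the average squared gradient norm over $K$ iterations by
\begin{equation}
\frac{2\Delta}{\eta K}+\eta L\sigma^2\sum_i m_i^2+2\eta^2L^2V_1\sigma^2+8\eta^2L^2V_2\kappa^2. \label{old}
\end{equation}
Here $\Delta$ is the initial gap, $L$ the smoothness constant, $\sigma^2$ the gradient variance, $\kappa$ the degree of non-IIDness, and $m_i$ the data share of client $i$. The factors $V_1,V_2$ reflect the network and the aggregation periods. With a tuned $\eta$, the leading term is $\sigma(L\Delta\sum_i m_i^2/K)^{1/2}$.

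Related analyses mainly refine the last two terms. Device heterogeneity was added in \cite{sun2}, and intra-cluster and inter-cluster non-IIDness were separated in \cite{zhang}. For decentralized SGD, the spectral-gap bound of \cite{koloskova} was recently sharpened to use all eigenvalues \cite{takezawa}. The methods of \cite{lu,yuan} reduce the network cost to a $1/K$ term governed by the diameter or the spectral gap. They come with lower bounds for equal shares, equal noise and worst-case graphs. Unequal computing speeds and unequal noise were treated in \cite{tyurin,chen} by assigning different batch sizes. The lower bounds there let a local loss be much less smooth than the global loss, so they do not apply under the assumptions of \cite{sun}. In the synchronous methods above, the leading term is set by the variance of one aggregated mini-batch.

In this paper, we determine how fast training can be under the assumptions of \cite{sun}. The contributions are as follows.
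\begin{itemize}
\item We change only the local update of SD-FEEL and replace $\sum_i m_i^2$ in \eqref{old} by $(\sum_i i^{1/3}m_i^2)^{3/2}$, with the shares in decreasing order (Theorem \ref{t1}). With $C$ clients, this can save a factor of order $C^{1/3}$ in iterations, or of order $C$ if the noise levels differ.
\item We prove a matching lower bound for all randomized algorithms (Theorem \ref{t3}). It holds for every choice of shares and noise levels and loses no logarithmic factor. The hard instance makes clients of all sizes obstruct the same descent path, each at its own length scale.
\item We give a relay variant whose bound contains neither $\kappa$ nor the spectral gap (Theorem \ref{t2}), and we prove a lower bound for each of its three terms on the given graph.
\end{itemize}

Several tools are borrowed. The filter is the double exponential moving average of \cite{mulloy}, a variant of which was used in an optimizer in \cite{admeta}. Refreshing a slowly varying summand less often is the idea of gradient sliding \cite{lan}. Delayed aggregation on a tree appears in \cite{agarwal,relay}. The lower bounds use chains, random embeddings and Bernoulli oracles from \cite{carmon,arjevani}, and the splitting of a chain between distant nodes from \cite{scaman,lu}.

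Section \ref{s2} describes the system and the algorithm. Section \ref{s3} states the results, Section \ref{s4} evaluates them on examples, and Section \ref{s5} concludes. The proofs are in the Appendix.

\section{Semi-Decentralized FEEL}\label{s2}
\subsection{Semi-Decentralized FEEL System}
There are $C$ clients and $D\ge2$ edge servers, and the servers form a connected graph $\mathcal G$. Server $d$ serves a nonempty cluster $\mathcal C_d$, and $d(i)$ is the server of client $i$. Client $i$ has a loss $F_i:\mathbb R^M\to\mathbb R$ and a share $m_i>0$, with $\sum_i m_i=1$. We write $\tilde m_d=\sum_{i\in\mathcal C_d}m_i$. The objective is $F=\sum_i m_iF_i$.

Each client computes one stochastic gradient per iteration and communicates with its server every $\tau_1$ iterations. A \emph{period} consists of $\tau=\tau_1\tau_2$ iterations. At its end, between the upload and the broadcast, neighboring servers exchange messages $\alpha$ times. Thus a message needs $h(d,d')=\lceil\mathrm{dist}_{\mathcal G}(d,d')/\alpha\rceil$ periods to travel from $d$ to $d'$. Let $h_{\max}$ be the largest value of this metric, and define
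\[
\bar h=\min_c\sum_d\tilde m_d\,h(c,d),\qquad
\underline h=\max_{\mathcal A,\mathcal B}\ \min\{\tilde m(\mathcal A),\tilde m(\mathcal B)\}\,h(\mathcal A,\mathcal B).
\]
Here $\mathcal A,\mathcal B$ are nonempty sets of servers, $\tilde m(\cdot)$ is the total share of a set, and $h(\mathcal A,\mathcal B)$ is the least distance between the sets.

\subsection{Training Algorithm}
\subsubsection{Local Model Update}
All clients start from $\bm w_0$. In a warm-up, client $i$ averages $K$ stochastic gradients at $\bm w_0$ and stores the result as $\bm a_{-1}^{(i)}=\bm b_{-1}^{(i)}$. This doubles the computation and needs no communication. In iteration $k$, the client draws a stochastic gradient $\bm g_k^{(i)}$ at its model $\bm w_k^{(i)}$ and computes
\begin{equation}
\bm a_k^{(i)}=(1-\gamma_i)\bm a_{k-1}^{(i)}+\gamma_i\bm g_k^{(i)},\qquad
\bm b_k^{(i)}=(1-\gamma_i)\bm b_{k-1}^{(i)}+\gamma_i\bm a_k^{(i)},\qquad
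\hat{\bm g}_k^{(i)}=2\bm a_k^{(i)}-\bm b_k^{(i)}. \label{filter}
\end{equation}
It then subtracts $\eta\hat{\bm g}_k^{(i)}$ from its model. The gains $\gamma_i\in(0,1]$ are given in \eqref{gain}. The choice $\gamma_i=1$ recovers the algorithm of \cite{sun}.

\subsubsection{Intra-cluster Model Aggregation}
Every $\tau_1$ iterations, server $d$ averages the models of its clients with weights $m_i/\tilde m_d$.

\subsubsection{Inter-cluster Model Aggregation}
In each of the $\alpha$ exchanges, server $d$ forms the combination of the server models with coefficients $p_{j,d}$, which vanish unless $j=d$ or $j$ is a neighbor. For $\mathbf P=[p_{j,d}]$, we require that $\bm1^T\mathbf P=\bm1^T$, that $\mathbf P\,\mathrm{diag}(\tilde m_d)$ be symmetric, and that all eigenvalues except a simple eigenvalue $1$ have modulus at most $\zeta<1$. The matrix of \cite{sun} has these properties. Algorithm \ref{alg} collects the three steps, with $K$ a multiple of $\tau$.

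\begin{algorithm}[h]
\caption{SD-FEEL with filtered gradients}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\bm w_0^{(i)}=\bm w_0$ and run the warm-up at every client.
\FOR{$k=0,\dots,K-1$}
\STATE Each client computes \eqref{filter} and subtracts $\eta\hat{\bm g}_k^{(i)}$ from its model.
\IF{$\tau_1$ divides $k+1$}
\STATE Each server averages the models of its cluster.
\STATE If $\tau$ divides $k+1$, the servers mix $\alpha$ times with $\mathbf P$.
\STATE Each client adopts the model of its server.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Relay Variant}
Fix a shortest-path tree rooted at a server $c$ that attains $\bar h$. The relay variant takes one step per period, for $N=\lfloor K/(4\tau)\rfloor$ steps, after a warm-up of $N$ periods. In step $k$, client $i$ feeds \eqref{filter} with the average of $\tau$ stochastic gradients at $\bm w_k^{(i)}$, where
\begin{equation}
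\bm w_k^{(i)}=\bm u_{\max\{0,\,k-2h(c,d(i))\}},\qquad
\bm u_{k+1}=\bm u_k-\eta\sum_i m_i\hat{\bm g}_k^{(i)},\qquad \bm u_0=\bm w_0. \label{relay}
\end{equation}
Partial sums travel up the tree and models travel down. Each link carries at most one vector per period in each direction.

\section{Convergence Analysis for SD-FEEL}\label{s3}
\subsection{Assumptions}
\begin{assumption}\label{as}
We have $F(\bm w_0)-\inf F\le\Delta$, and the following hold for every client $i$.
\begin{itemize}
\item (\textbf{Smoothness}) $\nabla F_i$ is $L$-Lipschitz.
\item (\textbf{Gradient noise}) Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma_i^2$, where $\sigma_i>0$.
\item (\textbf{Non-IIDness}) $\|\nabla F_i(\bm w)-\nabla F(\bm w)\|\le\kappa$ for all $\bm w$.
\end{itemize}
\end{assumption}
The setting of \cite{sun} is $\sigma_i=\sigma$. Number the clients so that $m_1\sigma_1^2\ge\dots\ge m_C\sigma_C^2$, and define
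\begin{equation}
r_i=\sum_{j\le i}\sigma_j^{-2},\qquad
\Psi=\Big(\sum_i m_i^2\sigma_i^2r_i^{1/3}\Big)^{3/2},\qquad
\Psi_0=\sum_i m_i^2\sigma_i^2 .
\end{equation}
Lemma \ref{lweights} shows that $\Psi\le\Psi_0$. For equal noise, $\Psi=\sigma^2(\sum_i i^{1/3}m_i^2)^{3/2}$. Given $\gamma_0\ge0$, the gains are
\begin{equation}
\gamma_i=\min\{1,\hat\gamma_i\},\qquad \hat\gamma_i=5\eta L(\Psi r_i)^{1/3}+\gamma_0. \label{gain}
\end{equation}
Thus large or noisy clients average over longer windows.

\subsection{Convergence Analysis}
Let $\mathbf W_k$ and $\hat{\mathbf G}_k$ have columns $\bm w_k^{(i)}$ and $\hat{\bm g}_k^{(i)}$. Let $\mathbf V\in\mathbb R^{C\times D}$ and $\mathbf B\in\mathbb R^{D\times C}$ have the nonzero entries $\mathbf V_{i,d(i)}=m_i/\tilde m_{d(i)}$ and $\mathbf B_{d(i),i}=1$. As in \cite{sun}, Algorithm \ref{alg} reads
\[
\mathbf W_{k+1}=(\mathbf W_k-\eta\hat{\mathbf G}_k)\mathbf T_k,
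\]
where $\mathbf T_k$ is $\mathbf V\mathbf P^\alpha\mathbf B$ at the end of a period, $\mathbf V\mathbf B$ at the other aggregations, and $\mathbf I$ otherwise. Since $\mathbf T_k\bm m=\bm m$, the averages $\bm u_k=\mathbf W_k\bm m$ and $\hat{\bm g}_k=\hat{\mathbf G}_k\bm m$ satisfy $\bm u_{k+1}=\bm u_k-\eta\hat{\bm g}_k$.

For a random sequence $\bm x$, write $\tn{\bm x}^2=\frac1K\sum_{k=0}^{K-1}\E\|\bm x_k\|^2$, and let $J=\tn{\hat{\bm g}}$. Summing the smoothness inequality $F(\bm u_{k+1})\le F(\bm u_k)-\eta\langle\nabla F(\bm u_k),\hat{\bm g}_k\rangle+\frac{\eta^2L}2\|\hat{\bm g}_k\|^2$ gives
\begin{equation}
\tn{\nabla F(\bm u)}^2\le\frac{2\Delta}{\eta K}-(1-\eta L)J^2+\tn{\hat{\bm g}-\nabla F(\bm u)}^2. \label{descent}
\end{equation}
The first lemma bounds the last term. It rests on the fact that second-order filters with very different gains have almost orthogonal lag errors.

\begin{lemma}\label{l1}
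Let $\bm u_0=\bm w_0$ and $\bm u_{k+1}=\bm u_k-\eta\hat{\bm g}_k$. Let $\bm w_k^{(i)}$ be any square-integrable points determined by the samples before step $k$. Then
\[
\tn{\hat{\bm g}-\nabla F(\bm u)}\le\frac J2+2L\sum_i m_i\tn{\bm w^{(i)}-\bm u}+\varrho,\qquad
\varrho^2=\frac{20}3\eta L\Psi+\Big(\frac{4\gamma_0}3+\frac1K\Big)\Psi_0 .
\]
\end{lemma}
\begin{proof}See Appendix \ref{a1}.\end{proof}

To bound the disagreement, put $\mathbf M=\bm m\bm1^T$ and $\bm\Phi_{s,k}=\mathbf T_s\cdots\mathbf T_{k-1}$. For a matrix with columns $\bm x_i$, let $\|\mathbf X\|_m^2=\sum_i m_i\|\bm x_i\|^2$. Define
\[
\Theta=\frac{\tau}{1-\zeta^\alpha}-1,\qquad
V_\sigma=\frac1K\sum_{k=0}^{K-1}\sum_{s<k}\big\|\mathrm{diag}(\sigma_i)(\bm\Phi_{s,k}-\mathbf M)\big\|_m^2 .
\]

\begin{lemma}\label{l2}
If $\eta L\Theta\le1/4$ and $\gamma_0=40\eta^2L^2\Theta$, then Algorithm \ref{alg} satisfies
\[
2L\sum_i m_i\tn{\bm w^{(i)}-\bm u}\le\frac J{10}+4\eta L\big(\Theta\kappa+\sqrt{5V_\sigma}\big).
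\]
\end{lemma}
\begin{proof}See Appendix \ref{a2}.\end{proof}

\begin{theorem}\label{t1}
Under Assumption \ref{as}, if $\eta L\max\{1,\Theta\}\le1/4$ and $\gamma_0=40\eta^2L^2\Theta$, then Algorithm \ref{alg} satisfies
\begin{equation}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(\bm u_k)\|^2\le\frac{2\Delta}{\eta K}+20\eta L\Psi+\frac{3\Psi_0}K+576\eta^2L^2\big(V_\sigma+\Theta\Psi_0+\Theta^2\kappa^2\big). \label{new}
\end{equation}
For large $K$, the choice $\eta=\sqrt{\Delta/(10L\Psi K)}$ gives the bound $13\sqrt{L\Delta\Psi/K}+O(1/K)$.
\end{theorem}
\begin{proof}See Appendix \ref{a3}.\end{proof}

\begin{remark}
Up to a universal constant, \eqref{new} is at most \eqref{old} whenever the latter is informative. Indeed, let $x=\zeta^\alpha/(1-\zeta^\alpha)$. The factors in \cite{sun} satisfy
\[
V_1\ge\frac{\tau-1}2+\frac{\tau\zeta^{2\alpha}}{1-\zeta^{2\alpha}}\ge\frac{V_\sigma}{\sigma^2},\qquad
V_2\ge\tau(\tau-1)+\tau^2(2x+x^2)\ge\Theta^2,
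\]
by Lemma \ref{lmix} and $\Theta=\tau-1+\tau x$. Also $\eta^2L^2\Theta\Psi_0\le\eta L\Psi_0$. Finally, $\Psi_0/K\le\eta L\Psi_0$ unless $\eta LK<1$, and in that case \eqref{old} exceeds the trivial bound $\|\nabla F(\bm w_0)\|^2\le2L\Delta$. If $\eta$ is admissible in \cite{sun}, then $\eta/4$ is admissible here. With one client per server, equal shares, equal noise and $\tau=\alpha=1$, we have $V_\sigma\le\frac{\sigma^2}C\sum_{d\ge2}\frac{\lambda_d(\mathbf P)^2}{1-\lambda_d(\mathbf P)^2}$, the spectral quantity of \cite{takezawa}.
\end{remark}

\begin{remark}
A sharper analysis of the unfiltered algorithm cannot give this improvement. For $K\ge2$ and $1/K\le\eta L\le1$, give every client the loss $\frac L2w_1^2+\frac1{4\eta K}w_2^2$, with additive noise in the first coordinate, and start from $(0,\sqrt{4\eta K\Delta})$. With $\gamma_i=1$,
\[
\E\|\nabla F(\bm u_k)\|^2=\eta^2L^2\Psi_0\sum_{j<k}(1-\eta L)^{2j}+\frac\Delta{\eta K}\Big(1-\frac1{2K}\Big)^{2k}.
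\]
The average over $k$ is $\Omega(\eta L\Psi_0+\Delta/(\eta K))=\Omega(\sqrt{L\Delta\Psi_0/K})$.
\end{remark}

Lemma \ref{l1} also covers the relay variant, in which there is no drift between clusters.

\begin{theorem}\label{t2}
Let Assumption \ref{as} hold, possibly with $\kappa=\infty$, and let $K\ge4\tau h_{\max}$. Take $\gamma_0=0$ and $\eta=\min\{\frac1{40L(1+\bar h)},\sqrt{\frac{\tau\Delta}{L\Psi N}}\}$. The relay variant finishes within $K$ iterations, including its warm-up, and
\begin{equation}
\frac1N\sum_{k=0}^{N-1}\E\|\nabla F(\bm u_k)\|^2\le c'\Big(\sqrt{\frac{L\Delta\Psi}K}+\frac{\Psi_0}K+\frac{L\Delta\,\tau(1+\bar h)}K\Big) \label{three}
\end{equation}
for a universal constant $c'$.
\end{theorem}
\begin{proof}See Appendix \ref{a3}.\end{proof}

\subsection{Optimality}
Consider all randomized algorithms that access the losses through one stochastic gradient per client and iteration and respect the schedule of Section \ref{s2}. Query points and message sizes are arbitrary, and the output $\hat{\bm w}$ may depend on all responses. Let $\mathcal E(K)$ be the infimum over such algorithms of the supremum of $\E\|\nabla F(\hat{\bm w})\|^2$. The supremum is over all dimensions, losses and gradient oracles that satisfy Assumption \ref{as}. The graph, shares and noise levels are fixed.

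\begin{theorem}\label{t3}
There is a universal constant $c>0$ with the following properties.

(a) For all $K\ge1$, even if communication is unrestricted,
\[
\mathcal E(K)\ge c\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\Psi}K},\ \kappa^2\Big(\frac{\Psi}{\max_i\sigma_i^2}\Big)^{2/3}\Big\}.
\]

(b) If $\kappa\ge\sqrt{L\Delta}/\min_i m_i$ and $K\ge4\tau h_{\max}$, then
\[
\mathcal E(K)\ge c\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\Psi}K}+\frac{\Psi_0}K+\frac{L\Delta\,\tau\underline h}K\Big\}.
\]
\end{theorem}
\begin{proof}See Appendices \ref{a4}--\ref{a6}.\end{proof}

\begin{remark}
Fix any $\kappa>0$, graph, schedule, shares and noise levels. By Theorems \ref{t1} and \ref{t3}(a), $\mathcal E(K)$ is within universal constants of $\sqrt{L\Delta\Psi/K}$ for all large $K$. Under the conditions of part (b), the better of the relay variant and the output $\bm w_0$ is optimal at every horizon, apart from the difference between $1+\bar h$ and $\underline h$. If no cluster holds more than half of the data, then $1+\bar h=O(\underline h\log D)$ on every graph (Lemma \ref{lgraph}).
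\end{remark}

\section{Examples}\label{s4}
We evaluate the bounds in closed form; no simulations are reported.

\subsection{Unbalanced Clients}
At high accuracy, the number of iterations is proportional to $\Psi_0$ without the filter and to $\Psi$ with it. Their orders are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Clients & $\Psi_0/\sigma^2$ & $\Psi/\sigma^2$\\ \hline
Equal shares, $\sigma_i=\sigma$ & $C^{-1}$ & $C^{-1}$\\
$m_1=C^{-1/3}$, other shares equal, $\sigma_i=\sigma$ & $C^{-2/3}$ & $C^{-1}$\\
$m_i\propto i^{-2/3}$, $\sigma_i=\sigma$ & $C^{-2/3}$ & $C^{-1}\log^{3/2}C$\\
Equal shares, $\sigma_1=C\sigma$, other $\sigma_i=\sigma$ & $1$ & $C^{-1}$\\ \hline
\end{tabular}
\end{center}

The third row shows why both proofs must treat all scales together. Adding the lags by the triangle inequality leads to the factor $(\sum_i m_i/\gamma_i)(\sum_i m_i^2\sigma_i^2\gamma_i)\ge(\sum_i m_i^{3/2}\sigma_i)^2$, of order $\sigma^2C^{-1}\log^2C$. Restricting our hard instance to one group of similar clients gives only $\sigma^2C^{-1}$. Each misses the true order by an unbounded factor.

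\subsection{Network Topologies}
Rings, square grids and complete graphs with equal cluster shares contain two sets of constant share whose distance is comparable to the diameter. On these graphs, $\underline h$ and $1+\bar h$ have the same order, so all three terms of \eqref{three} are optimal up to constants.

For contrast, attach a path of $\sqrt D$ servers to a clique of $D-\sqrt D$ servers, with equal shares and $\alpha=1$. Then $\bar h\le2$, while the diameter exceeds $\sqrt D$. Once $K\ge4\tau h_{\max}$, the network term in \eqref{three} is smaller than a diameter-based term by a factor of order $\sqrt D$.

\section{Conclusions}\label{s5}
We determined the optimal leading term for SD-FEEL on non-IID data up to a universal constant, and attained it by a local change to the algorithm. A relay variant also attains the optimal lower-order terms for strongly non-IID data, except for a factor $\log D$ on general graphs without a dominant cluster. We have not closed this last gap. The numerical constants are not optimized, the gains require $L$ and the relative noise levels, and the lower bounds concern gradient oracles in high dimension.

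\appendix
\subsection{Notations}
Put $\vartheta_i=m_i\sigma_i^2$, $S=\Psi^{2/3}=\sum_i\vartheta_i^2\sigma_i^{-2}r_i^{1/3}$ and $\beta_i=1-\gamma_i$. We identify a sequence with the series $\sum_{k\ge0}\bm x_kz^k$ and define
\[
A_i=\frac{\gamma_i}{1-\beta_iz},\qquad H_i=1-(1-A_i)^2,\qquad Q_i=\frac{(1-A_i)^2}{1-z}.
\]
For each such filter $H$, truncating the input at $K$ and applying Parseval's identity gives $\tn{H\bm x}\le\sup_{|z|=1}|H|\,\tn{\bm x}$. For matrix sequences, $\tn{\cdot}$ is formed with $\|\cdot\|_m$. All iterates are square-integrable by induction.

\subsection{Lemmas}
\begin{lemma}\label{lfilter}
On $|z|=1$, we have $|H_i|\le2$ and $|Q_i||Q_j|\le\max\{\hat\gamma_i,\hat\gamma_j\}^{-2}$. The squared coefficients of $H_i$ sum to at most $4\gamma_i/3$. The coefficients $q_k^{(i)}$ of $Q_i$ lie in $[-1,1]$.
\end{lemma}
\begin{proof}
Let $x=|1-z|$. Then $|1-A_i|^2=\beta_i^2x^2/(\gamma_i^2+\beta_ix^2)$, which vanishes if $\hat\gamma_i\ge1$. Hence $|1-A_i|\le\min\{1,x/\hat\gamma_i\}$. This gives $|H_i|\le2$ and $|Q_i|\le\min\{1/x,x/\hat\gamma_i^2\}$. For the product, use the second bound for the larger gain and the first for the other.

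Dropping the index, $H$ has coefficients $\gamma\beta^k(2-\gamma(k+1))$. Their squares sum to $\gamma(1+4\beta+5\beta^2)/(1+\beta)^3$. This is at most $4\gamma/3$ because $1-3\beta^2+4\beta^3>0$. Finally, $q_k=\beta^{k+2}-k\gamma\beta^{k+1}$ is a difference of two numbers in $[0,1]$.
\end{proof}

\begin{lemma}\label{lweights}
We have $\Psi\le\Psi_0$ and $\sum_{i,j}m_im_j\max\{r_i,r_j\}^{-2/3}\le6S$.
\end{lemma}
\begin{proof}
The ordering gives $\vartheta_ir_i\le\sum_{j\le i}m_j\le1$. By Jensen's inequality, $S=\sum_i m_i\vartheta_ir_i^{1/3}\le\sum_i m_i\vartheta_i^{2/3}\le\Psi_0^{2/3}$.

The second claim is a Hardy-type inequality. Write $m_i=\vartheta_i\sigma_i^{-2}$ and use $2\vartheta_i\vartheta_j\le\vartheta_i^2(r_i/r_j)^{2/3}+\vartheta_j^2(r_j/r_i)^{2/3}$. The double sum is then at most
\[
\sum_i\vartheta_i^2\sigma_i^{-2}r_i^{2/3}\sum_j\sigma_j^{-2}r_j^{-2/3}\max\{r_i,r_j\}^{-2/3}.
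\]
The inner sum is a right Riemann sum of a decreasing function. It is at most $\int_0^\infty r^{-2/3}\max\{r_i,r\}^{-2/3}dr=6r_i^{-1/3}$.
\end{proof}

\begin{lemma}\label{lmix}
Let $n=\lfloor k/\tau\rfloor-\lfloor s/\tau\rfloor$ for $s<k$. With $0^0=1$, we have $\|\mathbf X(\bm\Phi_{s,k}-\mathbf M)\|_m\le\zeta^{\alpha n}\|\mathbf X\|_m$. The operator $(\mathcal L\mathbf X)_k=\sum_{s<k}\mathbf X_s(\bm\Phi_{s,k}-\mathbf M)$ satisfies $\tn{\mathcal L\mathbf X}\le\Theta\tn{\mathbf X}$ and annihilates matrices with equal columns.
\end{lemma}
\begin{proof}
In the norm $\|\cdot\|_m$, right multiplication by $\mathbf{VB}$ is the orthogonal projection onto matrices that are constant on clusters. Right multiplication by $\mathbf M$ is the orthogonal projection onto matrices with equal columns. On the first subspace, $\mathbf{VPB}$ acts as $\mathbf P$, which is self-adjoint and fixes the second subspace. Since $\mathbf{BV}=\mathbf I$, either $\bm\Phi_{s,k}=\mathbf V\mathbf P^{\alpha n}\mathbf B$, or $n=0$ and $\bm\Phi_{s,k}=\mathbf I$. This proves the first and last claims. The array $(\zeta^{\alpha n})_{s<k}$ has row and column sums at most $\tau-1+\tau\zeta^\alpha/(1-\zeta^\alpha)=\Theta$, so the Schur test bounds $\mathcal L$.
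\end{proof}

\begin{lemma}\label{lgraph}
If all $\tilde m_d\le1/2$, then $1+\bar h=O(\underline h\log D)$.
\end{lemma}
\begin{proof}
The servers split into two sets of share at least $1/4$ each, so $\underline h\ge1/4$. We use region growing \cite{leighton}. Give server $d$ the weight $\tilde m_d+1/D$. Among the remaining servers, grow a ball around any one of them in steps of $8\underline h$, until the next shell has at most $1/8$ of the ball's weight. This takes at most $\log_{9/8}(2D)$ steps. Set the ball aside, discard the shell, and repeat.

The balls are more than $8\underline h$ apart and have total share at least $3/4$. If each had share at most $1/2$, they could be split into two families of share at least $1/8$, contradicting the definition of $\underline h$. So some ball has share above $1/2$ and radius $O(\underline h\log D)$. The servers at distance at least $j\ge1$ from it have share at most $\underline h/j$. Taking its center as the root and summing over $j\le D$ proves the claim.
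\end{proof}

\subsection{Proof of Lemma \ref{l1}}\label{a1}
Let $\bm\nu_i=\bm a_{-1}^{(i)}-\nabla F_i(\bm w_0)$ and $\bm v_0^{(i)}=0$, and define
\[
\bm v_k^{(i)}=\nabla F_i(\bm u_k)-\nabla F_i(\bm u_{k-1}),\quad
\bm e_k^{(i)}=\nabla F_i(\bm w_k^{(i)})-\nabla F_i(\bm u_k),\quad
\bm n_k^{(i)}=\bm g_k^{(i)}-\nabla F_i(\bm w_k^{(i)}).
\]
Subtracting the constant $\bm a_{-1}^{(i)}$ from all sequences in \eqref{filter} shows that $\hat{\bm g}^{(i)}=H_i\bm g^{(i)}+Q_i\bm a_{-1}^{(i)}$. Moreover, $H_i=1-Q_i(1-z)$ and $(1-z)\nabla F_i(\bm u)=\nabla F_i(\bm w_0)+\bm v^{(i)}$ as series. Therefore
\begin{equation}
\hat{\bm g}^{(i)}=\nabla F_i(\bm u)-Q_i\bm v^{(i)}+H_i\bm e^{(i)}+\bm\varepsilon^{(i)},\qquad
\bm\varepsilon_k^{(i)}=(H_i\bm n^{(i)})_k+q_k^{(i)}\bm\nu_i. \label{split}
\end{equation}
We bound the weighted averages of the last three terms.

Smoothness gives $\tn{\bm v^{(i)}}\le\eta LJ$. Truncate each $\bm v^{(i)}$ at $K$, apply Parseval's identity to the whole output, and expand the square. The Cauchy--Schwarz inequality and Lemmas \ref{lfilter} and \ref{lweights} yield
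\[
\tn{\textstyle\sum_i m_iQ_i\bm v^{(i)}}^2\le\eta^2L^2J^2\sum_{i,j}m_im_j\sup_{|z|=1}|Q_i||Q_j|
\le\frac{J^2}{25S}\sum_{i,j}\frac{m_im_j}{\max\{r_i,r_j\}^{2/3}}\le\frac{J^2}4 .
\]
Next, $\tn{H_i\bm e^{(i)}}\le2L\tn{\bm w^{(i)}-\bm u}$. Finally, the vectors $\bm n_k^{(i)}$ and $\bm\nu_i$ are martingale differences, so they are pairwise orthogonal in mean square. Their second moments are at most $\sigma_i^2$ and $\sigma_i^2/K$. By Lemma \ref{lfilter},
\[
\E\Big\|\sum_i m_i\bm\varepsilon_k^{(i)}\Big\|^2\le\sum_i m_i^2\sigma_i^2\Big(\frac{4\hat\gamma_i}3+\frac1K\Big)=\varrho^2 .
\]
The triangle inequality completes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{l2}}\label{a2}
Let $E=\tn{\mathbf W(\mathbf I-\mathbf M)}$, so that $\sum_i m_i\tn{\bm w^{(i)}-\bm u}\le E$. Unrolling the recursion gives $\mathbf W(\mathbf I-\mathbf M)=-\eta\mathcal L\hat{\mathbf G}$. If $\Theta=0$, then $E=0$, so assume $\Theta>0$.

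For deterministic scalars $c_{i,s}$ with $0\le s<K$, orthogonality gives
\[
\E\Big\|\sum_{i,s}c_{i,s}\bm\varepsilon_s^{(i)}\Big\|^2\le(4+1)\sum_{i,s}\sigma_i^2c_{i,s}^2 .
\]
The $4$ arises because the adjoint of $H_i$ has norm at most $2$. The $1$ arises from $(\sum_s c_{i,s}q_s^{(i)})^2\le K\sum_s c_{i,s}^2$. Take $c_{i,s}=(\bm\Phi_{s,k}-\mathbf M)_{i,j}$ for $s<k$, and average over $j$ with weights $m_j$ and over $k$. The noise part of $\mathcal L\hat{\mathbf G}$ thus has seminorm at most $\sqrt{5V_\sigma}$.

Apply Lemma \ref{lmix} to the other three terms of \eqref{split}, subtracting $\nabla F(\bm u)$ from the first. Since $|Q_i|\le1/\gamma_0$,
\[
LE\le\eta L\Theta\Big(\kappa+\frac{\eta LJ}{\gamma_0}+2LE\Big)+\eta L\sqrt{5V_\sigma}
\le\frac J{40}+\frac{LE}2+\eta L\big(\Theta\kappa+\sqrt{5V_\sigma}\big).
\]
Rearranging proves the lemma. \hfill$\square$

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}\label{a3}
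\emph{Theorem \ref{t1}.} Let $\varrho_1=4\eta L(\Theta\kappa+\sqrt{5V_\sigma})$, so that $\varrho_1^2\le96\eta^2L^2(\Theta^2\kappa^2+V_\sigma)$. Lemmas \ref{l1} and \ref{l2} give
\[
\tn{\hat{\bm g}-\nabla F(\bm u)}^2\le(0.6J+\varrho+\varrho_1)^2\le0.72J^2+3\varrho^2+6\varrho_1^2 .
\]
As $1-\eta L\ge3/4$, the terms in $J^2$ can be dropped from \eqref{descent}. Substituting $3\varrho^2=20\eta L\Psi+160\eta^2L^2\Theta\Psi_0+3\Psi_0/K$ gives \eqref{new}. \hfill$\square$

\emph{Theorem \ref{t2}.} We first check that \eqref{relay} fits the schedule. Write $h_d=h(c,d)$. Number the periods after the warm-up starting from $1-h_{\max}$, and let period $p$ contain exchanges $(p-1)\alpha+1,\dots,p\alpha$. Cluster $d$ performs step $k$ in period $k+1-h_d$. A server at depth $j\ge1$ sends its subtree's sum for step $k$ in exchange $(k+1)\alpha-j+1$. This is one exchange after its children do so, and it lies in period $k+2-h_d$.

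The root thus has $\bm u_{k+1}$ at the end of period $k+1$, and cluster $d$ has it at the end of period $k+1+h_d$. In particular, $\bm u_{k-2h_d}$ is available when step $k$ begins. The total number of periods is at most $2N+2h_{\max}\le4N\le K/\tau$.

Averaging $\tau$ gradients divides $\Psi$ and $\Psi_0$ by $\tau$ and leaves \eqref{gain} unchanged. Use Lemma \ref{l1}, whose proof does not involve $\kappa$, with horizon $N$. By \eqref{relay}, $2L\sum_i m_i\tn{\bm w^{(i)}-\bm u}\le4\eta L\bar hJ\le J/10$. Hence \eqref{descent} gives
\[
\tn{\nabla F(\bm u)}^2\le\frac{2\Delta}{\eta N}+\frac{40\eta L\Psi}{3\tau}+\frac{2\Psi_0}{\tau N}.
\]
Insert $\eta$ and use $\tau N\ge K/8$. \hfill$\square$

\subsection{Random Embedding}\label{a4}
Fix smooth functions $\omega,\theta,\chi$ on $\mathbb R$ as follows.
\begin{itemize}
\item $\omega$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
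\item $\theta$ is odd, $0\le\theta'\le1$, $\theta(v)=v$ on $[-2,2]$, and $\theta$ is constant on $[3,\infty)$. Thus $|\theta|\le3$.
\item $0\le\chi\le1$, $\chi=1$ on $[-1,0]$, and $\chi=0$ outside $(-3/2,1/2)$.
\end{itemize}
Put $\psi(v)=\int_{-\infty}^{-v}\omega$. It is nonnegative and nonincreasing, vanishes for $v\ge-1$, and has slope $-1$ for $v\le-2$. From now on, $O(\cdot)$ hides universal constants and $\bm w_0=0$.

The following reduction adapts \cite{carmon,arjevani}. Let $f_1,\dots,f_C$ be smooth functions on $\mathbb R^n$ with bounded, $\ell$-Lipschitz gradients, where $\ell\ge1$, and with unbiased gradient oracles. Let $f=\sum_i m_if_i$, and assume that $\langle\bm z,\nabla f(\bm z)\rangle$ is bounded below. Let $\mathbf U\in\mathbb R^{M\times n}$ have uniformly random orthonormal columns. For $\epsilon,\lambda,R>0$, set
\[
\bm v=\frac{L\bm w}{3\ell\epsilon},\qquad
\rho(\bm v)=R\,\theta\Big(\frac{\|\bm v\|}R\Big)\frac{\bm v}{\|\bm v\|},\qquad
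\bm z(\bm w)=\mathbf U^T\rho(\bm v),\qquad
F_i(\bm w)=\frac{3\ell\epsilon^2}L\Big(f_i(\bm z(\bm w))+\frac\lambda2\|\bm v\|^2\Big).
\]
The oracle of $F_i$ is obtained from that of $f_i$ by the chain rule.

A \emph{masking rule} declares, at each query and at the output, some coordinates of $\bm z$ revealed and the others hidden. In the \emph{masked run}, each query is answered as if the hidden columns of $\mathbf U$ were zero. The rule is \emph{valid with threshold $b>0$} if two conditions hold.
\begin{itemize}
\item[(M1)] If all hidden coordinates of a query have modulus below $b$, then the stochastic gradient of $f_i$ has zero hidden entries and is unchanged when these coordinates are set to zero.
\item[(M2)] In the masked run, given the point, the revealed set and the revealed columns, each hidden column is uniform on the unit sphere orthogonal to the revealed columns.
\end{itemize}

\begin{lemma}\label{lembed}
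Given $b>0$, one can choose $\lambda$, $R$ and $M$ so that the following hold.
\begin{enumerate}
\item Each $F_i$ is $L$-smooth, and $F(0)-\inf F\le3\ell\epsilon^2(f(0)-\inf f)/L$. The noise standard deviations and the non-IIDness are at most $\epsilon$ times those of the $f_i$.
\item If $\|\nabla f(\bm z(\bm w))\|\ge1/4$, then $\|\nabla F(\bm w)\|\ge\epsilon/5$.
\item For any algorithm and valid rule, with probability at least $3/4$ the true and masked runs coincide and all hidden coordinates of the output have modulus below $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\rho$ is the identity on $\|\bm v\|\le2R$ and has norm at most $3R$. Its Jacobian has norm at most $1$ and is $O(1/R)$-Lipschitz in every dimension. So the function in parentheses is $3\ell$-smooth in $\bm v$ if $\lambda\le1$ and $R$ is large. Claim 1 follows by scaling.

For $\|\bm v\|\le2R$, we have $\|\nabla F\|^2/\epsilon^2\ge\|\nabla f\|^2+2\lambda\langle\bm z,\nabla f\rangle$. Otherwise, $\|\nabla F\|/\epsilon\ge2\lambda R-\sup\|\nabla f\|$. Choosing first $\lambda$ small and then $R$ large gives claim 2.

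By (M2), each hidden coordinate in the masked run has second moment at most $9R^2/(M-n)$. The probability that any of them ever reaches $b$ in modulus is at most $9R^2n(CK+1)/(b^2(M-n))$, which is below $1/4$ for large $M$. Outside this event, (M1) shows by induction over the queries that the runs coincide.
\end{proof}
A lower bound on the error averaged over $\mathbf U$ also holds for some fixed $\mathbf U$.

\subsection{Proof of Theorem \ref{t3}(a)}\label{a5}
The instance has a position $s$, a chain $\bm x$ that records progress, and keys $\bm y$. Each group of clients holds one key for every stretch of positions, and the length of a stretch depends on the group. The chain can pass a position only if a constant weighted fraction of the keys there is known.

\emph{Step 1: Groups.} For $g\in\mathbb Z$, let $\mathcal I_g=\{i:2^{-g-1}<\vartheta_i\le2^{-g}\}$. Put $n_g=\sum_{i\in\mathcal I_g}\sigma_i^{-2}$ and $\mu_g=\sum_{i\in\mathcal I_g}m_i\ge2^{-g-1}n_g$. For the nonempty groups, define
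\[
Z=\sum_g\mu_g^2n_g^{-2/3},\qquad b_g=\mu_gn_g^{-1/3}Z^{-1/2},\qquad \ell_g=\lceil b_g/\mu_g\rceil .
\]
Then $\sum_gb_g^2=1$ and $n_g(b_g/\mu_g)^3=Z^{-3/2}$. By Minkowski's inequality,
\begin{equation}
S\le\sum_{g\in\mathbb Z}4^{-g}\Big(\sum_{l\ge0}n_{g-l}\Big)^{4/3}\le\Big(\sum_{l\ge0}2^{-3l/2}\Big)^{4/3}\sum_g4^{-g}n_g^{4/3}\le8Z. \label{SZ}
\end{equation}

\emph{Step 2: The global loss.} Fix an integer $T\ge1$. The coordinates of $\bm z$ are $s$, $x_1,\dots,x_T$, and $y_{g,j}$ for $1\le j\le\lceil T/\ell_g\rceil$. Let $j_g(t)=\lceil t/\ell_g\rceil$. Write $\omega_t=\omega(x_t)$, with $\omega_t=1$ for $t\le0$ and $\omega_t=0$ for $t>T$. Let $\pi(v)=\int_{v+1}^{v+2}\omega\in[0,1]$. Its derivative is nonnegative, vanishes outside $(-1,1)$, and satisfies $\sum_{t\in\mathbb Z}\pi'(s-t)=1$. Define
\begin{align*}
G_t&=\omega\Big(4\sum_gb_g^2\,\omega(y_{g,j_g(t)}/b_g)\Big),\qquad
B_t=\chi(s-t)G_t\,\omega_{t-1}+\omega_t+\omega_{t+1},\\
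\Pi&=\int_0^s(2\omega(v+1)-1)\,dv-2\sum_{t=1}^T\omega_t\,\pi(s-t),\\
f&=\Lambda\Pi+\sum_{t=1}^T\big[\psi(x_t)-B_t(3+\theta(x_t))\big]
+\sum_{g,j}b_g^2\big[\psi(y_{g,j}/b_g)-\chi(s/\ell_g-j)\,\theta(y_{g,j}/b_g)\big],
\end{align*}
where $\Lambda=2+36\|\chi'\|_\infty$. Telescoping gives
\begin{equation}
\partial_s\Pi=1-2\sum_{t\in\mathbb Z}\omega_t\,\pi'(s-t). \label{dPi}
\end{equation}
Call a factor $\chi(\cdot)$ active if its argument lies in $(-3/2,1/2)$. At most two indices $t$, and two indices $j$ per group, are active at any $s$. Hence $|\partial_s(f-\Lambda\Pi)|\le18\|\chi'\|_\infty$. Whenever $|\partial_s\Pi|\ge1/2$, the derivative $\partial_sf$ therefore has the same sign and modulus at least $1$.

We check the hypotheses of Lemma \ref{lembed}. We have $f(0)=0$, $\inf f\ge-O(T)$, and $\nabla f$ is bounded. The sum inside $G_t$ has gradient entries $O(b_g)$ and a bounded diagonal Hessian, so $G_t$ has gradient and Hessian of norm $O(1)$. Only two terms containing a $G_t$ are active. The other chain terms have a tridiagonal Hessian with bounded entries. The Hessians of $\Pi$ and of the last sum consist of a bounded diagonal and an $s$-row and $s$-column of norm $O(1)$, because $\sum_gb_g^2=1$. Thus $f$ is $O(1)$-smooth.

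Every summand of $f$ is nonincreasing in each $x_t$ and each $y_{g,j}$, and the corresponding derivative vanishes once that coordinate exceeds $3$. By \eqref{dPi}, $s\,\partial_sf\ge0$ outside $[0,T+1]$. Hence $\langle\bm z,\nabla f\rangle$ is bounded below.

\emph{Step 3: If $x_T<2$, then $\|\nabla f\|\ge1/4$.} Suppose instead that $x_T<2$ and $\|\nabla f\|<1/4$. By monotonicity, $x_t<2$ implies $-\partial_{x_t}f\ge\min\{1,B_t\}$, and hence $B_t<1/4$. Let $t$ be the first index with $x_t<2$. Since $B_t\ge\omega_t+\omega_{t+1}$, induction gives $\omega_{t'}<1/4$ for all $t'\ge t$. For $t'<t$, we have $\omega_{t'}=1$.

By \eqref{dPi}, $\partial_s\Pi=-1$ if $s\le t-1$, and $\partial_s\Pi\ge1/2$ if $s\ge t$. So $s\in(t-1,t)$. Then $\chi(s-t)=1$, and $\chi(s/\ell_g-j_g(t))=1$ for every $g$. It follows that $G_t\le B_t<1$. Therefore the groups with $y_{g,j_g(t)}<2b_g$ satisfy $\sum b_g^2>1/2$. For each of them, monotonicity gives $-\partial f/\partial y_{g,j_g(t)}\ge b_g$. Thus $\|\nabla f\|^2>1/2$, a contradiction.

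\emph{Step 4: Local losses and oracles.} Define
\[
\phi_g=-b_g\ell_g\sum_j\chi(s/\ell_g-j)\,\theta(y_{g,j}/\ell_g),\qquad
f_0=f-\sum_g\phi_g,\qquad f_i=f_0+\frac{\phi_g}{\mu_g}\quad(i\in\mathcal I_g).
\]
Then $\sum_{i=1}^Cm_if_i=f$. For a universal $c_1$, we have $\|\nabla\phi_g\|\le c_1b_g$ and $\|\nabla^2\phi_g\|\le c_1b_g/\ell_g\le c_1\mu_g$. Since $\sum_g\mu_g=1$, every $f_i$ is $\ell$-smooth for a universal $\ell$. By \eqref{SZ},
\begin{equation}
\|\nabla f_i-\nabla f\|\le2c_1\max_g\frac{b_g}{\mu_g}=O\Big(\big(\max_j\sigma_j^2/\Psi\big)^{1/3}\Big). \label{het}
\end{equation}
Client $i\in\mathcal I_g$ returns $\nabla f_0+\xi\nabla\phi_g/(p_i\mu_g)$, where $\xi$ is a fresh Bernoulli variable with mean
\[
p_i=\min\Big\{1,\Big(\frac{c_1\epsilon b_g}{\mu_g\sigma_i}\Big)^2\Big\}.
\]
This oracle is unbiased. After the embedding, its variance is at most $(c_1\epsilon b_g/\mu_g)^2(1-p_i)/p_i\le\sigma_i^2$.

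\emph{Step 5: Masking.} Order the queries in time, and reveal $s$ from the start. When a client of group $g$ draws $\xi=1$, permanently reveal the at most two keys $y_{g,j}$ that are active at its query. Let $W_t$ be the sum of $b_g^2$ over the groups whose key $y_{g,j_g(t)}$ has been revealed so far, including at the current query. Let $t^*$ be the first $t\le T$ with $W_t\le1/4$, or $T+1$ if there is none. Reveal all $x_t$ with $t<t^*$.

This rule is valid with $b=\min_gb_g$. For (M1), consider the open set on which all hidden coordinates have modulus below $b$. There $\omega_t=\psi(x_t)=0$ for $t^*\le t\le T$, and $G_{t^*}=0$ if $t^*\le T$. So $B_t=0$ for $t^*\le t\le T$, and $f_0$ does not depend on the hidden $x_t$. A hidden key enters both $f$ and $\phi_g$ only through the term $-b_g\chi(s/\ell_g-j)y_{g,j}$, which cancels in $f_0$. Finally, $\nabla\phi_g$ involves only $s$ and the active keys, and these are revealed whenever $\xi=1$.

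For (M2), the revealed set only grows. In the masked run, each query point and each newly revealed index is a function of the algorithm's randomness, the Bernoulli variables and the columns revealed earlier. By induction, the hidden columns remain a uniformly random orthonormal frame orthogonal to the revealed ones.

\emph{Step 6: Counting.} Let $N_g$ be the final number of revealed keys of group $g$. Then $\E N_g\le2K\sum_{i\in\mathcal I_g}p_i\le2c_1^2K\epsilon^2n_g(b_g/\mu_g)^2$. The groups with $b_g<\mu_g/10$ satisfy $\sum b_g^2\le1/100$. All other groups have $\ell_g\le10b_g/\mu_g$. A key of group $g$ serves at most $\ell_g$ positions. Summing over these other groups, we obtain at the end of the run
\[
\frac1T\sum_{t=1}^TW_t\le\frac1{100}+X,\qquad X=\frac1T\sum_gb_g^2\ell_gN_g,\qquad
\E X\le\frac{20c_1^2K\epsilon^2}{TZ^{3/2}} .
\]
Choose $T=\lfloor c_2L\Delta/\epsilon^2\rfloor$, with $c_2$ so small that the initial gap is at most $\Delta$. Let $\epsilon^2$ be a sufficiently small universal multiple of the minimum in Theorem \ref{t3}(a). Then $T\ge1$, the non-IIDness is at most $\kappa$ by \eqref{het}, and $\E X\le1/10$ by \eqref{SZ}.

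With probability at least $1/2$, we have $X\le1/5$. In that case some $W_t\le1/4$, so $x_T$ is hidden at the output. By Lemma \ref{lembed} and Step 3, $\|\nabla F(\hat{\bm w})\|\ge\epsilon/5$ with probability at least $1/4$. Hence $\mathcal E(K)\ge\epsilon^2/100$. \hfill$\square$

\subsection{Proof of Theorem \ref{t3}(b)}\label{a6}
It suffices to prove the bound for each of the three terms separately.

\emph{First term.} Since $r_i\ge\sigma_i^{-2}$, we have $(\Psi/\max_i\sigma_i^2)^{2/3}\ge\min_i m_i^2$. The last entry of the minimum in part (a) is therefore at least $L\Delta$, and part (a) gives the claim.

\emph{Second term.} Let $a^2=\min\{L\Delta,\Psi_0/(4K)\}$. Consider the two one-dimensional instances
\[
F_i(w)=\frac L2w^2\pm\frac{a\,m_i\sigma_i^2}{\Psi_0}\,w,
\]
with Gaussian noise of variance $\sigma_i^2$. Then $F'(w)=Lw\pm a$, the initial gap is $a^2/(2L)\le\Delta$, and the non-IIDness is at most $a/\min_i m_i\le\kappa$. The Kullback--Leibler divergence between the two transcripts is at most $2Ka^2/\Psi_0\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For every $\hat w$, at least one instance has $|F'(\hat w)|\ge a$. So on one instance this event has probability at least $1/4$, and $\mathcal E(K)\ge a^2/4$.

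\emph{Third term.} Let $\mathcal A,\mathcal B$ attain $\underline h=\mu h$, where $\mu$ is the smaller share and $h=h(\mathcal A,\mathcal B)$. Divide time into epochs of $h$ periods. A response in one set cannot influence a query in the other set during the same epoch. Let $T=\lceil K/(\tau h)\rceil+1\le3K/(\tau h)$, and put
\[
f=\sum_{t=1}^T\varphi_t,\qquad \varphi_t=\psi(x_t)-\omega_{t-1}(3+\theta(x_t)),\qquad\omega_0=1 .
\]
Clients served by $\mathcal A$ hold $\sum_{t\text{ odd}}\varphi_t/\tilde m(\mathcal A)$, clients served by $\mathcal B$ hold $\sum_{t\text{ even}}\varphi_t/\tilde m(\mathcal B)$, and the others hold $0$. All oracles are exact.

These functions are $O(1/\mu)$-smooth with gradients of norm $O(\sqrt T/\mu)$, and $f(0)-\inf f\le6T$. As in Step 2, $\langle\bm x,\nabla f\rangle$ is bounded below. If $x_T<2$, the first $t$ with $x_t<2$ has $-\partial_{x_t}f\ge1$. For $\epsilon^2=c_3\mu L\Delta/T$ with a small universal $c_3$, the embedded instance satisfies Assumption \ref{as}.

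In epoch $e$, reveal $x_1,\dots,x_{e-1}$ at queries from the one of $\mathcal A,\mathcal B$ that does not hold $\varphi_e$. Reveal $x_1,\dots,x_e$ at all other queries, and $x_1,\dots,x_{T-1}$ at the output. Condition (M1) holds with $b=1$, because each term of the querying client either involves only revealed coordinates or vanishes near the query.

In the masked run, column $e$ is first used in epoch $e$, by the holders of $\varphi_e$. Their responses do not reach the other set in that epoch, and the oracles outside $\mathcal A\cup\mathcal B$ do not depend on $\mathbf U$. So every query depends on $\mathbf U$ only through its revealed columns, which gives (M2). Lemma \ref{lembed} now yields
\[
\mathcal E(K)\ge\frac34\cdot\frac{\epsilon^2}{25}\ge\frac{c_3}{100}\cdot\frac{L\Delta\,\tau\underline h}K .
\]
This completes the proof. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
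\bibitem{liu} L. Liu, J. Zhang, S. Song, and K. B. Letaief, ``Client-edge-cloud hierarchical federated learning,'' in \emph{Proc. IEEE ICC}, 2020.
\bibitem{castiglia} T. Castiglia, A. Das, and S. Patterson, ``Multi-level local SGD: Distributed SGD for heterogeneous hierarchical networks,'' in \emph{Proc. ICLR}, 2021.
\bibitem{sun} Y. Sun, J. Shao, Y. Mao, J. H. Wang, and J. Zhang, ``Semi-decentralized federated edge learning for fast convergence on non-IID data,'' arXiv:2104.12678, 2021.
\bibitem{sun2} Y. Sun \emph{et al.}, ``Semi-decentralized federated edge learning with data and device heterogeneity,'' arXiv:2112.10313, 2021.
\bibitem{zhang} Z. Zhang \emph{et al.}, ``Scalable and low-latency federated learning with cooperative mobile edge networking,'' arXiv:2205.13054, 2022.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
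\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
\bibitem{lu} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{Proc. ICML}, 2021.
\bibitem{yuan} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, ``Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization,'' arXiv:2210.07863, 2022.
\bibitem{tyurin} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' arXiv:2305.12387, 2023.
\bibitem{chen} H. Chen, K. Wei, and L. Luo, ``Decentralized non-convex stochastic optimization with heterogeneous variance,'' arXiv:2602.11789, 2026.
\bibitem{mulloy} P. G. Mulloy, ``Smoothing data with faster moving averages,'' \emph{Technical Analysis of Stocks \& Commodities}, 1994.
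\bibitem{admeta} Y. Chen, Z. Li, L. Zhang, B. Du, and H. Zhao, ``Bidirectional looking with a novel double exponential moving average to adaptive and non-adaptive momentum optimizers,'' arXiv:2307.00631, 2023.
\bibitem{lan} G. Lan, ``Gradient sliding for composite optimization,'' \emph{Math. Program.}, vol. 159, 2016.
\bibitem{agarwal} A. Agarwal and J. C. Duchi, ``Distributed delayed stochastic optimization,'' in \emph{Proc. NeurIPS}, 2011.
\bibitem{relay} T. Vogels \emph{et al.}, ``RelaySum for decentralized deep learning on heterogeneous data,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, pp. 165--214, 2023.
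\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{leighton} T. Leighton and S. Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol. 46, no. 6, 1999.
\end{thebibliography}
\end{document}
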